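# Unbounded Volume Growth of the ε-Efficient Set of a Convex MOP

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask by what factor the volume of the ε-efficient set of a convex problem with n variables and k objectives can grow when ε is replaced by tε. For one objective the answer is tⁿ. We show that for every n ≥ 5 and every t > 1, no bound depending only on n and t exists. The factor can exceed a constant multiple of (log k)^{1/9}, even for smooth, strictly convex objectives on a box. In the other direction, the factor is at most C(n,k)tⁿ if k ≤ 4 or n ≤ 3. For the remaining n and k we prove this bound up to a power of the logarithm of the range of the objectives, measured in units of ε.

**Key-words:** multi-objective optimization, ε-efficient solutions, archive size, convexity, Besicovitch sets.

## 1 Introduction

Approximate solutions of multi-objective optimization problems (MOPs) were studied by Loridan [4] and White [11]. Schütze, Coello Coello and Talbi [7] proposed to compute all of them at once. Their archiver keeps each candidate that no other candidate beats by the margin ε in every objective. Under suitable assumptions it converges to a set $P_{Q,\epsilon}$ of full dimension. Under uniform random search, the volume of this set determines the share of candidates that must be stored, close to five percent in the last experiment of [7].

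Later archivers keep only finitely many points [8, 9]. The one in [8] needs some slack in the tolerance: its archives eventually lie in $P_{Q,\epsilon+2\Delta}$, where Δ is a discretization parameter. That paper bounds the volume of the image of this set in objective space. It does not compare the volumes of the two sets in decision space.

This suggests the following question. *If the MOP is convex and ε is multiplied by t > 1, by how much can the volume of $P_{Q,\epsilon}$ grow?* For one objective, contraction toward a minimizer gives the bound tⁿ, however badly the problem is conditioned. For several objectives one can still move each approximate solution toward a Pareto point, which is how connectedness is proved in [7]. One might therefore expect a bound in terms of n and t alone.

Our main result is that no such bound exists for n ≥ 5. With sufficiently many convex objectives, raising the tolerance by one percent can multiply the volume by any prescribed factor. We also prove that this cannot happen in a fixed dimension with at most four objectives. For any fixed number of objectives, it requires their range to be very large compared with ε.

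The counterexample combines two known geometric ingredients. The first is Besicovitch's arrangement of overlapping tubes with disjoint extensions, used by Fefferman [1]. We take it in a standard binary form (see [3, 12]). The second is a quadric in ℝ⁴ with a three-parameter family of lines, familiar from work on the Kakeya problem [2]. The new ingredient is a family of convex functions, one per tube, none of which increases when a point of an extension is moved back along its own tube. The upper bound combines Vitali's selection procedure with an argument on three linear orders that goes back to Schnyder [6].

Section 2 fixes the notation. Section 3 defines the growth factor and proves the upper bound. Section 4 constructs the counterexample, and Section 5 lists what remains open.

## 2 Background

We consider problems

$$\min_{x\in Q}F(x),\qquad F=(f_1,\dots,f_k). \tag{MOP}$$

The MOP is called *convex* if $Q\subset\mathbb R^n$ is a convex body (compact and convex, with nonempty interior) and all $f_i:Q\to\mathbb R$ are continuous and convex. Inequalities between vectors are componentwise, $\mathbf 1=(1,\dots,1)$, and $|S|$ is the Lebesgue measure of $S$.

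**Definition 2.1 ([7])** Let $\epsilon\in(0,\infty)^k$. A point $p$ is said to *−ε-dominate* $x$ if $F(p)+\epsilon\le F(x)$ and $F(p)+\epsilon\ne F(x)$. The set $P_{Q,\epsilon}$ consists of those $x\in Q$ which no $p\in Q$ −ε-dominates.

This relation is a strict partial order. Hence, after candidates $x_1,\dots,x_l$ have been processed, the archive $A_l$ of [7] consists of the candidates which none of $x_1,\dots,x_l$ −ε-dominates.

We describe $P_{Q,\epsilon}$ by a standard merit function (see [10]).

**Definition 2.2** For $x\in Q$ and $s>0$ let

$$u(x)=\max_{p\in Q}\ \min_{1\le i\le k}\big(f_i(x)-f_i(p)\big),\qquad P(s)=\{x\in Q:u(x)\le s\}.$$

The function $u$ is continuous and nonnegative. If each objective changes by at most γ, then $u$ changes by at most 2γ.

**Theorem 2.3 (Rogers and Shephard [5])** Every convex body $K\subset\mathbb R^n$ satisfies $|K-K|\le\binom{2n}{n}|K|\le4^n|K|$.

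## 3 The Growth Factor

We first relate the volume to the size of the archive, and then bound its growth.

**Lemma 3.1** Let the MOP be convex, $s>0$ and $\epsilon=s\mathbf 1$.

(a) We have $|P_{Q,\epsilon}|=|P(s)|>0$, and this volume is continuous in $s$.

(b) If the candidates are independent and uniformly distributed in $Q$, then $\#A_l/l\to|P_{Q,\epsilon}|/|Q|$ with probability one.

*Proof:* (a) By definition, $\{u<s\}\subset P_{Q,\epsilon}\subset P(s)$. The first set has positive volume, since $u$ vanishes at a minimizer of $f_1$. It remains to show that $\{u=s\}$ is a null set.

Let $u(x)=s$, with the maximum attained at $p$. The set $\{x'\in Q:F(x')<F(x)\}$ is convex, is open in $Q$, and contains the segment $(x,p]$. It therefore contains an open truncated cone with apex $x$, and $u<s$ on this cone. Thus $\{u=s\}$ has no point of density one, and Lebesgue's density theorem applies.

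(b) The archive contains all candidates with $u<s$. Fix $s'>s$. Almost surely, from some step on, every $p\in Q$ has a candidate $x_j$ with $F(x_j)<F(p)+(s'-s)\mathbf 1$. From then on $A_l\subset P(s')$. Apply the law of large numbers and let $s'\downarrow s$. ∎

**Definition 3.2** For $t\ge1$, the *growth factor* is

$$\Gamma(n,k,t)=\sup\frac{|P_{Q,t\epsilon}|}{|P_{Q,\epsilon}|},$$

where the supremum runs over all convex MOPs with $n$ variables and $k$ objectives, and all $\epsilon\in(0,\infty)^k$.

Dividing $f_i$ by $\epsilon_i$ reduces any tolerance to $\epsilon=\mathbf 1$. The ratio is unchanged if an objective is repeated, or if a variable ranging over $[0,1]$ is added and ignored by $F$. So Γ is nondecreasing in $n$ and $k$.

**Example 3.3** Let $k=1$ and let $p$ be a minimizer. Convexity gives $P(t)\subset p+t(P(1)-p)$, with equality for a norm on a large box. Hence $\Gamma(n,1,t)=t^n$.

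With several objectives the center of the contraction depends on the point, and the contracted pieces may overlap. The next lemma controls this overlap for sets cut out by three functions.

**Lemma 3.4** Let $g_1,g_2,g_3$ be functions on a set $R\subset\mathbb R^n$. Let $\mathcal K$ be a finite family of convex bodies of the form

$$K=\{x\in R:\ g_i(x)\le c_i(K),\ i=1,2,3\}.$$

Then for every $\tau\ge1$,

$$\Big|\bigcup_{K\in\mathcal K}\big(K+\tau(K-K)\big)\Big|\le2(52n\tau)^n\,\Big|\bigcup_{K\in\mathcal K}K\Big|.$$

*Proof:* Go through $\mathcal K$ in order of nonincreasing volume. Select $K$ if $|K\cap K'|\le|K|/6$ for all previously selected $K'$. Any two members of the resulting family $\mathcal S$ overlap in at most one sixth of the volume of either.

Suppose that $K$ is rejected because of $K'\in\mathcal S$. Fix a direction, and let $w(\cdot)$ denote width in this direction. Let $S$ be the largest $(n-1)$-volume of a section of $K$ orthogonal to it. Since $K$ contains two cones over this section with total height $w(K)$,

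$$S\,w(K)/n\le|K|<6|K\cap K'|\le6S\,w(K').$$

As the direction is arbitrary, $K-K\subset6n(K'-K')$. Since $K$ meets $K'$, it follows that

$$K+\tau(K-K)\subset K'+12n\tau(K'-K').$$

For a selected $K$ this holds with $K'=K$. The right-hand side lies in a translate of $13n\tau(K'-K')$, so its volume is at most $(52n\tau)^n|K'|$ by Theorem 2.3. It now suffices to prove

$$\sum_{K\in\mathcal S}|K|\le2\,\Big|\bigcup_{K\in\mathcal S}K\Big|. \tag{1}$$

For $i=1,2,3$, fix a linear order $<_i$ on $\mathcal S$ along which $c_i$ is nondecreasing. Given $K$ and $i$, consider the members that come after $K$ in both orders other than $<_i$. Let $\pi_i(K)$ be the last of them in $<_i$, or the empty set if there are none. The set

$$K^\circ=K\setminus\big(\pi_1(K)\cup\pi_2(K)\cup\pi_3(K)\big)$$

has volume at least $|K|/2$.

Let $x\in K\cap K'$ for distinct $K,K'\in\mathcal S$. One of the two, say $K'$, comes later in two of the orders. Let $<_i$ be the remaining order. Then

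$$c_i(\pi_i(K))\ge c_i(K')\ge g_i(x),\qquad c_j(\pi_i(K))\ge c_j(K)\ge g_j(x)\quad(j\ne i).$$

Thus $x\in\pi_i(K)$, so $x\notin K^\circ$. The sets $K^\circ$ are therefore pairwise disjoint, which proves (1). ∎

**Theorem 3.5** Let the MOP be convex and $\epsilon\in(0,\infty)^k$. Put

$$\kappa=\max_i\frac{\max_Qf_i-\min_Qf_i}{\epsilon_i},\qquad \nu=\max\{0,\ \min(k,n+1)-4\}.$$

Then for all $t\ge1$,

$$|P_{Q,t\epsilon}|\le C(n,k)\,t^n\,\big(\log(2+\kappa)\big)^{\nu}\,|P_{Q,\epsilon}|.$$

In particular, $t^n\le\Gamma(n,k,t)\le C(n,k)t^n$ if $k\le4$ or $n\le3$.

*Proof:* Let $\epsilon=\mathbf 1$. We have $u(x)>s$ exactly when the convex sets $\{p\in Q:f_i(p)<f_i(x)-s\}$ have a common point. If $k>n+1$, Helly's theorem thus shows that $P(s)$ is the union of the corresponding sets for the subproblems with $n+1$ objectives. Since objectives may also be repeated, it suffices to prove the bound for $k\ge4$ with exponent $k-4$.

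Let $x\in P(t)$, let $p$ attain the maximum in $u(x)$, and put $z=F(x)-u(x)\mathbf 1$. Then $F(p)\le z$, and no point of $Q$ satisfies $F<z$. By separation there is $\lambda\ge0$ with $\sum_i\lambda_i=1$ such that

$$\lambda\cdot(F(x')-z)\ge0\qquad\text{for all }x'\in Q. \tag{2}$$

Let $d_i$ be the largest number of the form $2^l$, $l\in\mathbb Z$, not exceeding $\min\{1/(2k\lambda_i),\,2+2\kappa\}$, where $1/0=\infty$. Let $c_i$ be the integer multiple of $d_i$ in $(z_i+d_i,\,z_i+2d_i]$. Then $d_i>1/(4k)$ and $\lambda\cdot(c-z)\le1$. Since $F(p)<c$, the set

$$K_x=\{x'\in Q:F(x')\le c\}$$

is a convex body. It has the following three properties.

(i) $K_x\subset P(1)$. Indeed, for $x'\in K_x$ and $p'\in Q$, (2) gives $\min_i(f_i(x')-f_i(p'))\le\lambda\cdot(c-z)\le1$.

(ii) $x\in K_x+4kt(K_x-K_x)$. Indeed, by convexity, $F\le z+\mathbf 1/(4k)<c$ at the point $p+(x-p)/(4kt)$.

(iii) On $K_x$ we have $c_i-(4k+2)d_i\le f_i\le c_i$ for all $i$. Indeed, (2) gives $\lambda_i(f_i-z_i)\ge-1$ on $K_x$, and $f_i\ge f_i(x)-\kappa\ge z_i-\kappa$ on all of $Q$. By the choice of $d_i$, either $1/\lambda_i<4kd_i$ or $\kappa<d_i$. In both cases $f_i\ge z_i-4kd_i$.

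Only finitely many sets $K_x$ occur, since $z$ is bounded and each $d_i$ takes at most $C(k)\log(2+\kappa)$ values.

For each $x$, choose a set $I$ of $k-3$ indices that includes an index $i_0$ with $\lambda_{i_0}\ge1/k$. Call $(I,(d_i)_{i\in I})$ the *type* of $x$. Since $1/(4k)<d_{i_0}\le1/2$, there are at most $C(k)(\log(2+\kappa))^{k-4}$ types.

Fix a type, and group its sets $K_x$ according to $(c_i)_{i\in I}$. Lemma 3.4 applies to each group, with $R=\{x'\in Q:f_i(x')\le c_i,\ i\in I\}$ and the three remaining objectives. By (i), the union of each group lies in $P(1)$. By (iii), each point belongs to at most $(4k+3)^{k-3}$ of these unions. By (ii), the points of this type therefore lie in a set of volume at most

$$2(208nkt)^n(4k+3)^{k-3}|P(1)|.$$

Summing over the types proves the upper bound. The lower bound on Γ follows from Example 3.3. ∎

## 4 A Problem with Unbounded Growth

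We construct thin convex tubes in ℝ⁵ which overlap heavily for $-1\le y\le0$ and are disjoint for $y\ge\eta$, where $y$ is the first coordinate and η is small. Each tube receives one objective.

Overlap alone is not enough, because a point is excluded from $P(1)$ only if a single competitor improves on it in *all* objectives. Lemma 4.3 provides this competitor for the disjoint ends of the tubes. The fifth coordinate provides it for the points outside the tubes.

### 4.1 Lines in the plane

Let $m\ge1$, $N=2^m$ and $\mathcal A=\{0,1/N,\dots,(N-1)/N\}$. For $a=\sum_{j=1}^ma_j2^{-j}\in\mathcal A$ with $a_j\in\{0,1\}$, put

$$b(a)=\sum_{j=1}^m\Big(1-\frac jm\Big)a_j2^{-j}\in[0,1).$$

The following is the classical compression estimate.

**Lemma 4.1** The function $b$ is nondecreasing, and the set

$$E=\{(y,\xi):\ -1\le y\le0,\ \ |\xi-ay-b(a)|\le1/N\text{ for some }a\in\mathcal A\}$$

has area at most $4/m$.

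*Proof:* We have $b(a)=\frac1m\sum_{i=1}^{m-1}2^{-i}\lfloor2^ia\rfloor$, which is nondecreasing.

Let $(i-1)/m\le y+1\le i/m$ with $1\le i\le m$, and write

$$ay+b(a)=\sum_{j=1}^m\Big(y+1-\frac jm\Big)a_j2^{-j}.$$

The sum over $j<i$ takes at most $2^{i-1}$ values. The sum over $j\ge i$ lies in $[-2^{2-i}/m,\,0]$. So the section of $E$ at $y$ has length at most $2/m+2^i/N$. Averaging over $i$ gives the claim. ∎

### 4.2 Tubes along a quadric

Write $x=(y,\xi,\zeta,w,r)\in\mathbb R^5$ and

$$\sigma(x)=w-\xi^2+y\zeta.$$

The tubes are indexed by the $N^3$ pairs $\alpha=(a,c)$ with $a\in\mathcal A$ and $c\in\{0,N^{-2},\dots,1-N^{-2}\}$. With $b=b(a)$, define the affine functions

$$\begin{aligned}
X_\alpha&=\xi-ay-b,\\
Z_\alpha&=\zeta-2a\xi+a^2y-c,\\
W_\alpha&=w-2b\xi+(2ab+c)y+b^2.
\end{aligned}$$

All three are constant in the direction $v_\alpha=(1,a,a^2,-c,0)$. Expanding shows that for every α,

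$$\sigma=W_\alpha-X_\alpha^2+yZ_\alpha. \tag{3}$$

Fix $0<h\le1$ and $0<\eta\le h/2$, and set

$$\beta=\frac{\eta^2}{8},\qquad\rho=\frac{\eta^2}{100N^2},\qquad\delta=\beta\rho.$$

Define the convex functions

$$H_\alpha=\max\{W_\alpha,\ 2X_\alpha^2+2Z_\alpha-W_\alpha\},\qquad G_\alpha=\max\{H_\alpha,\ -\beta Z_\alpha\}.$$

The maximum of two numbers is their mean plus half their distance. Thus (3) gives

$$H_\alpha=X_\alpha^2+Z_\alpha+\big|\sigma-(1+y)Z_\alpha\big|. \tag{4}$$

The tubes are the convex sets

$$T_\alpha=\{x:\ -1\le y\le h,\ \ r\ge0,\ \ G_\alpha(x)+r\le\delta\}.$$

**Lemma 4.2** On $T_\alpha$ we have

$$0\le r\le\delta,\qquad|Z_\alpha|\le\rho,\qquad X_\alpha^2\le2\rho,\qquad|\sigma|\le6\rho.$$

The section of $T_\alpha$ at a fixed $y\in[-1,h]$ has four-dimensional volume $\omega\ge\delta^{7/2}/64$, independent of α and $y$.

*Proof:* Since $G_\alpha\ge X_\alpha^2+Z_\alpha$ and $G_\alpha\ge-\beta Z_\alpha$, we have $G_\alpha\ge0$. On $T_\alpha$ these inequalities give $r\le\delta$, $-\rho\le Z_\alpha\le\delta\le\rho$ and $X_\alpha^2\le2\rho$. Moreover, $-3\rho\le2Z_\alpha-\delta\le W_\alpha\le\delta$. Now (3) gives $|\sigma|\le6\rho$.

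For fixed $y$, the map $(\xi,\zeta,w)\mapsto(X_\alpha,Z_\alpha,W_\alpha)$ has determinant one. In the new coordinates the section does not depend on α or $y$. It contains the box

$$|X_\alpha|\le\sqrt\delta/4,\qquad|Z_\alpha|\le\delta/8,\qquad|W_\alpha|\le\delta/8,\qquad0\le r\le\delta/2,$$

whose volume is $\delta^{7/2}/64$. ∎

The next lemma is the main step.

**Lemma 4.3** Let $x\in T_\alpha$ have first coordinate $y\ge\eta$, and let $p=x-(1+y)v_\alpha$. Then $p\in T_\alpha$ and $G_\alpha(p)=G_\alpha(x)$. For every $\alpha'\ne\alpha$,

$$G_{\alpha'}(x)>\delta\qquad\text{and}\qquad G_{\alpha'}(p)\le G_{\alpha'}(x).$$

*Proof:* The first coordinate of $p$ is −1, and both $G_\alpha$ and $r$ are constant along $v_\alpha$. This proves the first assertion. In particular, $|\sigma|\le6\rho$ at both $x$ and $p$.

Let $\alpha'=(a',c')$, and put

$$\theta=a-a',\quad L=1+y\in[1,2],\quad X=X_{\alpha'}(x),\quad Z=Z_{\alpha'}(x),\quad D=\theta^2+|Z|.$$

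We have $X=X_\alpha(x)+\theta y+b(a)-b(a')$, and $\theta\,(b(a)-b(a'))\ge0$ by Lemma 4.1. If $\theta\ne0$, then $|X_\alpha(x)|\le\sqrt{2\rho}\le y|\theta|/4$. Hence

$$\theta X\ge\tfrac34y\theta^2,\qquad X^2\ge\tfrac12\eta^2\theta^2. \tag{5}$$

Both inequalities also hold for $\theta=0$.

If $\theta\ne0$, then $D\ge N^{-2}$. If $\theta=0$, then $c\ne c'$ and $Z=Z_\alpha(x)+c-c'$, so $D\ge N^{-2}-\rho$. In either case

$$\eta^2D\ge50\rho. \tag{6}$$

At the point $x$, formula (4) gives

$$H_{\alpha'}(x)\ge X^2+Z+L|Z|-6\rho. \tag{7}$$

Since $Z+L|Z|\ge\eta|Z|$, it follows from (5) and (6) that

$$H_{\alpha'}(x)\ge\tfrac12\eta^2D-6\rho\ge\tfrac14\eta^2D>\delta. \tag{8}$$

This proves $G_{\alpha'}(x)>\delta$.

At the point $p$ we have $X_{\alpha'}(p)=X-L\theta$ and $Z_{\alpha'}(p)=Z-L\theta^2$. As its first coordinate is −1, formula (4) gives

$$\begin{aligned}
H_{\alpha'}(p)&\le(X-L\theta)^2+Z-L\theta^2+6\rho\\
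&=X^2+Z-L(2\theta X-y\theta^2)+6\rho.
\end{aligned}$$

Subtracting this from (7) and using (5) and (6), we obtain

$$H_{\alpha'}(x)-H_{\alpha'}(p)\ge L\big(|Z|+\tfrac12y\theta^2\big)-12\rho\ge\tfrac12\eta^2D-12\rho>0.$$

Finally, by (8),

$$-\beta Z_{\alpha'}(p)\le\beta(|Z|+2\theta^2)\le\tfrac14\eta^2D\le H_{\alpha'}(x).$$

Both terms in the definition of $G_{\alpha'}(p)$ are thus at most $G_{\alpha'}(x)$. ∎

Let $T=\bigcup_\alpha T_\alpha$ and $T^-=T\cap\{y\le\eta\}$.

**Lemma 4.4** There is an absolute constant $C$ such that

$$|T^-|\le\frac Ch\Big(\eta+\frac1{m\eta^8}\Big)|T|.$$

*Proof:* By Lemma 4.3 the tubes are disjoint for $y\ge\eta$, so $|T|\ge N^3\omega h/2$. The part of $T$ with $0\le y\le\eta$ has volume at most $N^3\omega\eta$.

Now let $x\in T_\alpha$ with $y\le0$. Lemma 4.2 gives $(y,\xi)\in E$, and hence $|\xi|\le2$. It also gives

$$|\zeta|\le7,\qquad|w-\xi^2+y\zeta|\le6\rho,\qquad0\le r\le\delta.$$

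These conditions do not involve α. By Fubini's theorem and Lemma 4.1,

$$|T\cap\{y\le0\}|\le\frac4m\cdot14\cdot12\rho\cdot\delta=\frac{5376\,\delta^2}{m\eta^2}.$$

On the other hand, $\delta=\eta^4/(800N^2)$ yields

$$N^3\omega\ge\frac{\eta^6\delta^2}{64\cdot800^{3/2}}.$$

Dividing the two upper bounds by $N^3\omega h/2$ proves the claim. ∎

### 4.3 The objectives

Choose a box $B\subset\mathbb R^3$ so large that $Q=[-1,h]\times B\times[0,1]$ contains $T$. For $M>0$, consider on $Q$ the $N^3$ convex objectives

$$f_\alpha(x)=y+M\max\{G_\alpha(x)+r-\delta,\ 0\}. \tag{9}$$

Denote their merit function by $u_M$.

**Lemma 4.5**

(a) $u_M\le1+h$ on $T$.

(b) $u_M>1$ on $T\setminus T^-$.

(c) If $x\in Q\setminus T$ and $r>0$, then $u_M(x)\to\infty$ as $M\to\infty$.

*Proof:* (a) If $x\in T_\alpha$, then $f_\alpha(x)=y\le h$, whereas $f_\alpha\ge-1$ on $Q$.

(b) Take $p$ from Lemma 4.3. It has the same last coordinate as $x$, and no $G_{\alpha'}$ is larger at $p$ than at $x$. Hence $f_{\alpha'}(x)-f_{\alpha'}(p)\ge1+y>1$ for all $\alpha'$.

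(c) Here $G_\alpha(x)+r-\delta>0$ for all α. Since $G_\alpha$ does not depend on $r$, replacing $r$ by 0 lowers $f_\alpha$ by $M\min\{r,\ G_\alpha(x)+r-\delta\}$. Each of these finitely many quantities tends to infinity. ∎

**Theorem 4.6** Let $n\ge5$ and $t>1$, and put

$$q=\big\lceil(1-1/t)\lfloor n/5\rfloor\big\rceil\ge1.$$

There is $c_0=c_0(n,t)>0$ such that

$$\Gamma(n,k,t)\ge c_0(\log k)^{q/9}\qquad\text{for all }k\ge2.$$

In particular, $\sup_k\Gamma(n,k,t)=\infty$. The same bound holds if the domains are restricted to boxes and the objectives to strictly convex $C^\infty$ functions.

*Proof:* Put $j=\lfloor n/5\rfloor$ and $s=j-q+1\ge1$. The definition of $q$ gives $j<ts$, so we can fix $h\in(0,1]$ with $j(1+h)\le ts$. Let

$$m=\Big\lfloor\frac{\log_2k}{3j}\Big\rfloor,\qquad\eta=m^{-1/9}.$$

Every volume ratio in question is at least one. We may therefore assume that $k$ is so large that $m\ge1$ and $\eta\le h/2$. Lemma 4.4 then gives

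$$|T^-|\le\frac{2C}{h}\,m^{-1/9}|T|. \tag{10}$$

On the box $Q^j$, take the $N^{3j}\le k$ convex objectives

$$f_{\alpha_1}(x^1)+\dots+f_{\alpha_j}(x^j).$$

The indices and the components of the competitor vary independently. The merit function of this problem is thus $u_M(x^1)+\dots+u_M(x^j)$.

By Lemma 4.5(a), $T^j\subset P(ts)$. By Lemma 4.5(c) and dominated convergence, $|P(s)\setminus T^j|\to0$ as $M\to\infty$. By Lemma 4.5(b), a point of $P(s)\cap T^j$ has at most $s-1$ components in $T\setminus T^-$. It therefore has at least $q$ components in $T^-$. Consequently,

$$\limsup_{M\to\infty}\frac{|P(s)|}{|P(ts)|}\le\binom jq\Big(\frac{|T^-|}{|T|}\Big)^q\le\binom jq\Big(\frac{2C}h\Big)^qm^{-q/9}.$$

Fix a sufficiently large $M$, repeat objectives until there are $k$, and add $n-5j$ unused variables. By Lemma 3.1, the tolerance $\epsilon=s\mathbf 1$ gives the asserted bound.

Finally, the objectives are convex on all of $\mathbb R^n$. Mollifying them and adding a small multiple of $\|x\|^2$ gives strictly convex $C^\infty$ functions that approximate them uniformly on the box. The merit functions then converge uniformly, and by Lemma 3.1(a) both volumes converge. ∎

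**Remark 4.7** (a) By Lemma 3.1(b), the same ratios occur between the archive sizes for $t\epsilon$ and ε in a long run of uniform random search.

(b) A small error in the objectives can have the same effect as a change of tolerance. Given $\gamma\in(0,1)$, take (9) with $h=\gamma$ and $\epsilon=\mathbf 1$, and put $\tilde f_\alpha=f_\alpha-\gamma y$. Then $|\tilde f_\alpha-f_\alpha|\le\gamma$ on $Q$. As in Lemma 4.5(a), the perturbed merit function is at most $(1-\gamma)(1+\gamma)<1$ on $T$. So the perturbed ε-efficient set contains $T$.

For $\eta=m^{-1/9}$, with $m$ and then $M$ large, Lemma 4.5 and (10) show that the original ε-efficient set has volume at most $\gamma|T|$. If uniform random search is run on the perturbed problem, then asymptotically at most a fraction γ of its archive is ε-efficient for the original one.

## 5 Conclusion and Future Work

From five variables on, convexity does not bound the volume growth of the ε-efficient set in terms of the dimension and the factor $t$, however close $t$ is to one. With at most four objectives, or at most three variables, the single-objective bound $t^n$ holds up to a constant depending on $n$ and $k$.

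Two questions are not settled here. The first is whether the logarithm in Theorem 3.5 can be removed, so that $\Gamma(n,k,t)$ is finite also for fixed $k\ge5$ and $n\ge4$. The second is whether $\Gamma(n,k,t)$ stays bounded as $k\to\infty$ in dimensions two, three and four.
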